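\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[letterpaper,margin=2.5cm]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\title[Acyclic orientations and typical ranking systems]
{Acyclic orientations, the local lemma,\\ and typical concordant ranking systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Triplet comparisons on $n$ objects come from a metric exactly when they orient the line graph of the complete graph acyclically. We count such ranking systems, and describe a typical one.

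The count is an instance of a general law. Every graph with $N$ vertices and large minimum degree has $e^{-N+o(N)}/\prod_v p_v$ acyclic orientations, where $p$ maximizes $\prod_v p_v$ over the closure of Shearer's region for the Lov\'asz local lemma. For ranking systems the answer is $(4n/e)^{\binom n2}$, up to a factor $\exp O(n^{4/3}\log n)$.

The \texttt{PaNNLD} clustering algorithm assumes that comparisons outside the $K$-nearest neighbor graph behave like comparisons of independent random distances. We show that for $K\ge n^{1/3+\epsilon}$, under a degree condition, this assumption gives asymptotically correct cohesion values for almost every metric completion of the observed comparisons.
\end{abstract}

\maketitle

{\small \textbf{MSC class:} Primary: 05A16; Secondary: 05C30, 06A07, 62H30}

\vspace{.3in}
\begin{center}
\emph{Let me count the ways.}
\end{center}
\hfill Elizabeth Barrett Browning, \textit{Sonnets from the Portuguese}, 1850
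\vspace{.2in}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Two meanings of a random ranking system}
Suppose each object in a set $S$ of size $n$ ranks the others by similarity to itself. Such a \textit{ranking system} is all that an algorithm based on triplet comparisons can see. It is called \textit{concordant} if a single metric induces all $n$ rankings.

Partitioned local depth (\texttt{PaLD}) \cite{bmm} converts a ranking system into a matrix of cohesion values, and then into clusters. Baron, Darling, Davis and Pettit \cite{bddp} designed a scalable variant, \texttt{PaNNLD}, which consults only comparisons among near neighbors. For the remaining comparisons it averages over random concordant ranking systems, generated by giving each distant pair an independent uniform length. That this model resembles actual ranking systems is stated in \cite{bddp} as a premise. The error bound proved there holds inside the model.

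Independent lengths weight each ranking system by the number of orderings of the pairs which induce it. Baron and Darling \cite[Section 5.2]{bd} point out that this is far from the \textit{uniform} distribution on concordant ranking systems, which they had no feasible way to sample. Two questions therefore underlie the premise.
\begin{enumerate}
\item How many ranking systems come from metrics?
\item Does \texttt{PaNNLD} give the right answer for most of them?
\end{enumerate}

\subsection{Counting acyclic orientations}
Question (1) asks for the number of acyclic orientations of a line graph. Write $a(H)$ for the number of acyclic orientations of a graph $H$ on $N$ vertices, and $D_v$ for one plus the degree of $v$. The classical bounds (see \cite{gkks,ks}) give
\begin{equation}\label{e:classical}
e^{-N}\prod_v D_v\;\le\; a(H)\;\le\;\prod_v D_v .
\end{equation}
When degrees are large, complete graphs lie at the lower end of this range, and regular graphs of large girth at the upper end. So degrees alone cannot settle the exponential order of $a(H)$.

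Our first theorem settles it for every graph of large minimum degree, with no assumption of regularity, symmetry or density. The deciding quantity is the threshold of the Lov\'asz local lemma on $H$. Our second theorem sharpens the count for ranking systems. The third uses the sharper count to answer question (2).

\subsection{Related work}
The exponential order of $a(H)$ was known for special families. Bencs and Csikv\'ari \cite{bc} found it for regular graphs of large girth, and for complete bipartite graphs $a(H)$ is a poly-Bernoulli number \cite{cgs}. We know of no earlier determination for concordant ranking systems. Counting problems for the larger class of 3-concordant systems are raised in \cite{dgl}.

An algebraic link between acyclic orientations and the independence polynomial goes back to Cartier and Foata \cite{cf}. The link between that polynomial and the local lemma is due to Shearer \cite{she}, and was developed by Scott and Sokal \cite{ss}. These identities give growth rates when every vertex is repeated many times (Lemma \ref{l:blowup}). Our task is to pass to the case where each vertex occurs once. One step, Lemma \ref{l:partitions}, is a weighted form of known estimates for hypergraph matchings; it follows the entropy method of Linial and Luria \cite{ll,lur} and the random greedy method of Spencer \cite{spe}.

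The encoding in Section \ref{s:count} is the nearest neighbor chain of hierarchical clustering \cite{mur}. Its trajectories are Godsil's tree-like walks \cite{god}; compare Viennot's heaps of dimers \cite{vie}. Section \ref{s:typical} borrows Broder's min-wise hashing \cite{bro}.

\subsection{Outline of the paper}
Section \ref{s:defs} gives definitions, and Section \ref{s:results} states the three theorems. They are proved in Sections \ref{s:general}, \ref{s:count} and \ref{s:typical}, respectively. The last two of these sections do not depend on the first. Logarithms are natural, and graphs are finite and simple.

\section{Ranking systems, Shearer's region, and cohesion}\label{s:defs}

\subsection{Concordant systems on a graph}
Let $G$ be a graph on $S$. A linear order of its edges induces, at each $x\in S$, a linear order $\prec_x$ of the edges at $x$, or equivalently of the neighbors of $x$. A family $(\prec_x)_{x\in S}$ which arises in this way is a \textbf{concordant system on $G$}. Let $c(G)$ be their number. They correspond to the acyclic orientations of the line graph, so
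\[
c(G)=a(L(G)).
\]
On the complete graph $\cK_n$ they are the ranking systems induced by metrics \cite[Lemma 5.5]{bd}. Deleting edges cannot increase $c(G)$.

\subsection{Shearer's region}
Let $H$ have vertex set $V$, with $|V|=N$. For $W\subset V$ put
\[
I_W(p):=\sum_{J\subset W\text{ independent}}(-1)^{|J|}\prod_{v\in J}p_v .
\]

\begin{defn}
\textbf{Shearer's region} $\cS(H)$ is the set of $p\in(0,1)^V$ with $I_W(p)>0$ for all $W\subset V$. Define
\[
\Lambda(H):=\inf_{p\in\cS(H)}\sum_{v\in V}\log\frac1{p_v}.
\]
\end{defn}

By \cite{she}, $p\in\cS(H)$ exactly when all events with dependency graph $H$ and probabilities $p_v$ can be avoided simultaneously with positive probability.

\subsection{Cohesion and stranger randomization}\label{s:cohesion}
We recall the objects of \cite{bddp}. In a ranking system, with the convention that $x\prec_x y$ for $y\ne x$, the \textbf{conflict focus}, \textbf{cohesion} and \textbf{cluster threshold} are
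\[
U_{x,y}:=\{z: z\prec_x y\text{ or }z\prec_y x\},\qquad
C_{x,v}:=\frac1{n-1}\sum_{y\ne x}\frac{1_{\{v\prec_x y,\;x\prec_v y\}}}{|U_{x,y}|},\qquad
\tau:=\frac1{2n}\sum_x C_{x,x}.
\]
\texttt{PaLD} links $x$ and $v$ when $\min\{C_{x,v},C_{v,x}\}\ge\tau$. As $|U_{x,y}|$ exceeds the rank of $y$ at $x$,
\begin{equation}\label{e:harmonic}
0\le (n-1)C_{x,v}\le\log n .
\end{equation}

Fix a graph $(S,\cP)$ of \textbf{promoted pairs}, such as an undirected $K$-nearest neighbor graph, together with a concordant system on it. The other pairs form the set $\cR$ of \textbf{relegated pairs}. Let $\cP_x$ and $\cR_x$ be the neighborhoods of $x$ in these two graphs, and let $d_x:=|\cP_x|$.

\begin{defn}
A \textbf{completion} is a ranking system in which each $x$ ranks $\cP_x$ first, in the given order, and then ranks $\cR_x$ according to some concordant system on $(S,\cR)$.
\end{defn}

Every completion comes from a metric. \textbf{Stranger randomization} is the random completion which orders $\cR$ by independent Uniform$(0,1)$ variables $\eta_{x,y}$. Write $\bar C$ and $\bar\tau$ for the expectations of $C$ and $\tau$ under stranger randomization. \texttt{PaNNLD} computes $\bar\tau$, and $\bar C_{x,v}$ for $v\in\{x\}\cup\cP_x$; the matrix $\bar C$ is called $C^F$ in \cite{bddp}.

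For $xy\in\cR$ put
\[
m_{x,y}:=|\{x,y\}\cup\cP_x\cup\cP_y|,\qquad u_{x,y}(t):=m_{x,y}+(n-m_{x,y})(2t-t^2).
\]
Given $\eta_{x,y}=t$, the size $|U_{x,y}|$ is $m_{x,y}$ plus a binomial variable, and has mean $u_{x,y}(t)$. For such a variable $X$ with mean $u$, we have $1/u\le\E[1/X]=\int_0^1\E[s^{X-1}]\,ds\le\int_0^1e^{-(u-1)(1-s)}ds$. Hence, under stranger randomization,
\begin{equation}\label{e:phi}
\int_0^1\frac{dt}{u_{x,y}(t)}\;\le\;\E\frac1{|U_{x,y}|}\;\le\;\int_0^1\frac{dt}{u_{x,y}(t)-1}.
\end{equation}
Both integrals equal $\big(\tfrac12\log(n/m_{x,y})+O(1)\big)/n$.

\section{Main results}\label{s:results}

\subsection{The general law}

\begin{thm}[ACYCLIC ORIENTATIONS]\label{t:general}
For every $\epsilon>0$ there is $D$ such that every graph $H$ with $N$ vertices and minimum degree at least $D$ satisfies
\[
\big|\log a(H)-\big(\Lambda(H)-N\big)\big|\le\epsilon N .
\]
\end{thm}

\textbf{Remarks:}
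\begin{enumerate}
\item The proof of Lemma \ref{l:blowup} recalls that $\cS(H)$ is the set where the Taylor series of $1/I_V$, whose coefficients are positive, converges. So $\cS(H)$ is convex in logarithmic coordinates. If $H$ is vertex-transitive we may therefore take $p$ constant, and as the degree grows
\[
a(H)^{1/N}\sim\frac1{e\,p_c},
\]
where $p_c$ is the least positive root of $I_V(p,\dots,p)$.
\item When $H=L(G)$, the number $1/p_c$ is the square of the largest zero of the matching polynomial of $G$. For complete and complete bipartite $G$ these are Hermite and Laguerre zeros, whose asymptotics are known \cite{ds}. Table \ref{t:examples} lists the outcome. Its last row counts the ways a real $k\times l$ matrix can order all its rows and all its columns.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Vertex-transitive $H$ & $1/p_c$ & $a(H)^{1/N}$ & Compare\\
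\hline
$\cK_N$ & $N$ & $N/e$ & $a(H)=N!$\\
$\cK_{k,k}$ & $k/\log2$ & $k/(e\log 2)$ & \cite{cgs}\\
degree $d$, large girth & $ed$ & $d$ & \cite{bc}\\
$L(\cK_n)$ & $4n$ & $4n/e$ & Theorem \ref{t:count}\\
$L(\cK_{k,l})$ & $(\sqrt k+\sqrt l)^2$ & $(\sqrt k+\sqrt l)^2/e$ & \\
\hline
\end{tabular}
\medskip
\caption{\textit{Instances of Theorem \ref{t:general}, up to factors $1+o(1)$.}}
\label{t:examples}
\end{table}

\subsection{The number of concordant ranking systems}
For a graph $G$ with $n$ vertices, $q\ge1$ edges, and degrees $r_x$, put
\[
b(G):=\Big(\frac{2en}{q}\Big)^{q}\prod_x r_x!\,.
\]

\begin{thm}[CONCORDANT SYSTEMS]\label{t:count}
Every such graph has $c(G)\le b(G)$. If all degrees are at least $n-1-\Delta$, where $0\le\Delta\le n/3$, then
\[
\log c(G)\ge\log b(G)-O(n^{4/3}\log n+\Delta^2).
\]
In particular, the number of ranking systems on $n$ objects which come from a metric is
\[
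c(\cK_n)=\Big(\frac{4n}{e}\Big)^{\binom n2}\exp O(n^{4/3}\log n).
\]
\end{thm}

\subsection{Cohesion in a typical completion}

\begin{thm}[TYPICAL COHESION]\label{t:typical}
Fix $\epsilon>0$ and let $n$ be large. Suppose that $K\le d_x\le\Delta$ for all $x$, where
\[
K\ge n^{1/3+\epsilon},\qquad \Delta^2\le Kn^{1-\epsilon}.
\]
Then all but a fraction $e^{-n}$ of the completions satisfy
\[
\frac1n\sum_{x\in S}\Big(|C_{x,x}-\bar C_{x,x}|+\frac1{d_x}\sum_{v\in\cP_x}|C_{x,v}-\bar C_{x,v}|\Big)\le n^{-1-\epsilon/25},
\]
and hence $|\tau-\bar\tau|\le n^{-1-\epsilon/25}$.
\end{thm}

\textbf{Remarks:}
\begin{enumerate}
\item The threshold $\bar\tau$ has order $(\log n)/n$, so these errors are polynomially small relative to it. The theorem counts completions with equal weight. It makes no claim about special ones, such as those from low-dimensional data.
\item The exponent $1/3$ is also where cohesion values begin to affect the output of \texttt{PaNNLD}. If $K\le d_x=O(K)$ for all $x$, then (\ref{e:phi}) gives, for every promoted pair,
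\[
(n-1)\bar C_{x,v}\ge\tfrac12\log(n/K)-O(1),\qquad (n-1)\bar\tau\le\tfrac14\log(nK)+O(1).
\]
(Promoted pairs contribute at most $\log(d_x+1)$ to $(n-1)\bar C_{x,x}$.) So for $K=o(n^{1/3})$ every promoted pair is linked, and \texttt{PaNNLD} returns the components of $(S,\cP)$.
\end{enumerate}

\section{Counting acyclic orientations by the local lemma}\label{s:general}

\subsection{Blowing up a graph}
Let $H[M]$ be the graph obtained by replacing each vertex of $H$ by an $M$-clique, with cliques completely joined along the edges of $H$. The next lemma identifies $\Lambda(H)$ through $H[M]$. The rest of the section expresses $a(H)$ by a formula which blowing up hardly changes.

\begin{lem}\label{l:blowup}
$\displaystyle \Lambda(H)-N=\lim_{M\to\infty}\Big(\frac{\log a(H[M])}{M}-N\log M\Big)$.
\end{lem}

\begin{proof}
For $k\in\mathbf Z_{\ge0}^V$, let $h(k)$ count the words containing each letter $v$ exactly $k_v$ times, up to interchanges of consecutive letters which are non-adjacent in $H$. Then $h(M\mathbf 1)=a(H[M])/M!^N$. The Cartier--Foata identity \cite{cf} says that $\sum_kh(k)p^k=1/I_V(p)$ as formal series. By \cite[Theorem 2.10]{ss}, a positive vector $p$ lies in $\cS(H)$ exactly when $I_V$ has no zero in the closed polydisc with radii $p_v$. This holds exactly when the series converges at $p$.

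Concatenation gives $h(k+k')\ge h(k)h(k')$. Hence $M^{-1}\log h(M\mathbf1)$ converges to its supremum $\varphi$. By Stirling's formula it suffices to prove $\varphi=\Lambda(H)$. If $p\in\cS(H)$, the terms of the series are bounded, so $\varphi\le\sum_v\log(1/p_v)$.

Conversely, for $x\in\R^V_{\ge0}$ let $\Psi(x)$ be the supremum of $\sum_i\lambda_i\log h(k_i)$ over finite representations $x=\sum_i\lambda_ik_i$ with $\lambda_i\ge0$. This function is concave and positively homogeneous, and it is finite because $h(k)\le N^{\sum_vk_v}$. At $x=\mathbf 1$ the $\lambda_i$ may be taken rational, so concatenation gives $\Psi(\mathbf1)=\varphi$. A supergradient $y$ at $\mathbf 1$ satisfies $y\cdot\mathbf1=\varphi$ and $\log h(k)\le y\cdot k$ for all $k$. The series therefore converges at $p_v=se^{-y_v}$ for each $s<1$, which gives $\Lambda(H)\le\varphi$.
\end{proof}

\subsection{Anchors}
Fix a small $\gamma>0$, and suppose the minimum degree of $H$ is at least $D$, where $D$ is large in terms of $\gamma$. In this section the constants in $O(\cdot)$ are absolute. Let $\Gamma[v]$ be the closed neighborhood of $v$, of size $D_v$. The \textbf{load} of a vertex $u$ is $\sum_{v\in\Gamma[u]}1/D_v$. The loads sum to $N$.

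\begin{lem}\label{l:anchors}
There is a set $Z\subset V$ of \textbf{anchors} such that $|Z|\le4\gamma N$, every vertex outside $Z$ has load at most $1/\gamma$, and $|\Gamma[v]\cap Z|\ge\gamma D_v$ for every $v\in V$.
\end{lem}

\begin{proof}
Take the at most $\gamma N$ vertices of load above $1/\gamma$. Add each vertex independently with probability $2\gamma$. Finally add all of $\Gamma[v]$ for each $v$ which still has fewer than $\gamma D_v$ anchors in $\Gamma[v]$. By Chernoff's bound, the last step adds at most $\sum_vD_ve^{-\gamma D_v/4}\le\gamma N$ vertices on average.
\end{proof}

Fix any set $Z$ with these properties, and let $W:=V\setminus Z$. Order the edges of $H$ so that those meeting $Z$ come first. A \textbf{broken circuit} is a cycle minus its first edge. An edge set containing none is called \textbf{unbroken}; it is a forest, and its subsets are unbroken. We use three classical facts, due to Whitney, Stanley and Zaslavsky; see \cite{sta}.
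\begin{enumerate}
\item[(a)] $a(H)$ is the number of unbroken edge sets.
\item[(b)] For $B\subset V$, the number $u(B)$ of unbroken spanning trees of the induced graph $H|_B$ equals $\sum_A(-1)^{|A|-|B|+1}$, summed over connected spanning edge sets $A$ of $H|_B$. In particular it does not depend on the edge order.
\item[(c)] An affine hyperplane arrangement has $\sum_A(-1)^{|A|-\operatorname{rank}A}$ regions, summed over sets $A$ of hyperplanes with non-empty intersection.
\end{enumerate}

For non-empty $B\subset W$, let $\nu(B)$ be the number of anchors with a neighbor in $B$. Define
\[
w(B):=\frac{u(B)\,\nu(B)}{\prod_{v\in B}D_v},\qquad Q(w):=\sum_{\cM}\prod_{B\in\cM}w(B),
\]
where $\cM$ ranges over the partitions of $W$.

\begin{lem}\label{l:sandwich}
We have $Q(w)\ge e^{-2N}$, and
\[
\log a(H)=\sum_{v\in V}\log D_v+\log Q(w)+O\big(N\gamma\log(1/\gamma)\big).
\]
\end{lem}

\begin{proof}
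Put $X:=\sum_\cM\prod_{B\in\cM}u(B)(1+\nu(B))$. We claim that
\begin{equation}\label{e:sandwich}
a(H|_Z)\,X\;\le\;a(H)\;\le\;X\prod_{z\in Z}D_z .
\end{equation}

\noindent\textbf{Lower bound:} Realize an acyclic orientation of $H|_Z$ by distinct real numbers $t_z$. In $\R^W$, take the hyperplane $t_u=t_v$ for each edge $uv$ meeting $W$, treating the $t_z$ as constants. Distinct regions give distinct acyclic extensions of the orientation. Evaluate (c) by first fixing the edges of $A$ inside $W$. At a component $B$, all edges of $A$ leading to $Z$ must lead to the same anchor. For each anchor adjacent to $B$, the non-empty sets $Y$ of such edges contribute $\sum_Y(-1)^{|Y|-1}=1$. So $B$ receives a factor $1+\nu(B)$, and by (b) there are $X$ regions.

\noindent\textbf{Upper bound:} Root every tree of an unbroken forest of $H$. For each $z\in Z$, record its parent, or that it has none, in at most $D_z$ ways. The edges inside $W$ form an unbroken forest. Each of its trees, with vertex set $B$, has at most one parent edge leading to an anchor $z$. That edge must be the first edge between $z$ and $B$, since otherwise it would form a broken circuit with a path in the tree. So there are at most $1+\nu(B)$ choices. By (a), this proves (\ref{e:sandwich}).

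Since $\nu(B)\ge\gamma D\ge1/\gamma$, the ratio of $X$ to $Q(w)\prod_{v\in W}D_v$ lies in $[1,(1+\gamma)^N]$. By (\ref{e:classical}), $a(H|_Z)\ge\prod_{z\in Z}(\gamma D_z/e)$ and $a(H)\ge e^{-N}\prod_vD_v$. Both assertions now follow from (\ref{e:sandwich}).
\end{proof}

\subsection{Reduction to small blocks}
Let $w_\ell$ agree with $w$ on sets of size at most $\ell$, and vanish on larger sets.

\begin{lem}\label{l:truncate}
There is $\ell$, depending only on $\gamma$, with $Q(w_\ell)\le Q(w)\le e^{O(\gamma N)}Q(w_\ell)$.
\end{lem}

\begin{proof}
The number $Q(w)\prod_{v\in W}D_v$ counts \textit{anchored forests}: unbroken forests on $W$, together with an adjacent anchor for each tree. Root each tree at its first vertex adjacent to its anchor, in some fixed order of $W$. Let $\pi(v)$ be the parent of $v$, or the anchor if $v$ is a root. The map $\pi$ determines the anchored forest.

Put $\beta:=\gamma^2$. Call $u\in W$ \textit{heavy} if it has more than $R$ preimages under $\pi$; there are at most $N/R$ heavy vertices. Suppose for a moment that the values $\pi(v)\in\Gamma[v]$ are independent and uniform. For a fixed $Y\subset W$ with $|Y|\le N/R$, the load bound gives $\E|\pi^{-1}(Y)|\le N/(\gamma R)$. So the probability that at least $\beta N$ vertices point to heavy vertices is at most $2^N(e/(\beta\gamma R))^{\beta N}$. Choose $R=R(\gamma)\ge2$ to make this at most $e^{-3N}$. As $Q(w)\ge e^{-2N}$, at least half of the anchored forests have fewer than $\beta N$ children of heavy vertices. Call these forests \textit{good}.

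Let $k:=\lceil1/\beta\rceil$. In a good forest, let $T$ consist of the children of heavy vertices, together with the non-root vertices in the least populous class of depths modulo $k$. Then $|T|\le2\beta N$. Cut each $v\in T$ from its parent, and give the new tree with top $v$ any anchor in $\Gamma[v]$. The outcome is an anchored forest whose trees have at most $\ell:=R^k$ vertices. There are at least $\prod_{v\in T}\gamma D_v$ distinct outcomes.

Let each good forest spread unit mass evenly over its outcomes. The original forest is determined by the outcome, the set $T$, and the former parents of $T$. Each outcome therefore receives mass at most
\[
\sum_{|T|\le2\beta N}\;\prod_{v\in T}\frac{D_v}{\gamma D_v}\le\Big(\frac{e}{2\beta\gamma}\Big)^{2\beta N}=e^{O(\gamma N)} .
\]
The factor 2 lost in passing to good forests is absorbed, since $N\ge D$.
\end{proof}

\begin{lem}\label{l:spread}
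There is $C_1$, depending only on $\gamma$, such that for distinct $u,v\in W$,
\[
w_\ell(\{v\})\ge\gamma,\qquad\sum_{B\ni v}w_\ell(B)\le C_1,\qquad\sum_{B\ni u,v}w_\ell(B)\le\frac{C_1}{D}.
\]
\end{lem}

\begin{proof}
The first bound is part of Lemma \ref{l:anchors}. The matrix $P(x,y):=1_{\{y\in\Gamma[x]\}}/D_x$ on $W\times W$ has row and column sums at most $1/\gamma$, and entries at most $1/D$. Since $\nu(B)\le\sum_{r\in B}D_r$, the weight $w(B)$ is at most the sum, over rooted spanning trees of $H|_B$, of $\prod P(\text{child},\text{parent})$.

Fix the shape of the rooted tree and the position of $v$. Summing over the other vertices, one leaf at a time, gives at most $\gamma^{-\ell}$. If the position of $u$ is fixed too, bound one factor on the path from $u$ to $v$ by $1/D$, and treat the two remaining trees in the same way. The number of shapes and positions depends only on $\ell$.
\end{proof}

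\subsection{A variational formula}
Define
\begin{equation}\label{e:Phi}
\Phi(H,Z):=\min_{x\in(0,\infty)^W}\Big(\sum_Bw_\ell(B)\prod_{v\in B}x_v-\sum_{v\in W}\log x_v\Big).
\end{equation}
The singleton terms make the objective strictly convex and coercive in $(\log x_v)$, so the minimizer is unique. At the minimizer, the weights $\mu(B):=w_\ell(B)\prod_{v\in B}x_v$ satisfy $\sum_{B\ni v}\mu(B)=1$ for every $v$. In particular $x_v\le1/\gamma$.

\begin{prop}\label{p:local}
If $D$ is large enough in terms of $\gamma$, then
\[
\log a(H)=\sum_{v\in V}\log D_v+\Phi(H,Z)-|W|+O\big(N\gamma\log(1/\gamma)\big).
\]
\end{prop}

\begin{proof}
By Lemma \ref{l:spread}, $1\le x_v\gamma^{1-\ell}C_1$, so $\mu(\{v\})\ge\gamma^\ell/C_1$. Also $\sum_{B\ni u,v}\mu(B)\le C_1\gamma^{-\ell}/D$. For large $D$, Lemma \ref{l:partitions} of the Appendix gives $\log Q(\mu)=\sum_B\mu(B)-|W|+O(\gamma N)$. Since $Q(\mu)=Q(w_\ell)\prod_vx_v$, this says that $\log Q(w_\ell)=\Phi(H,Z)-|W|+O(\gamma N)$. Apply Lemmas \ref{l:sandwich} and \ref{l:truncate}.
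\end{proof}

\subsection{Proof of Theorem \ref{t:general}}
Passing from $H$ to $H[M]$ multiplies each $D_v$ by $M$, and preserves loads. So the set $Z[M]$ of all copies of anchors has the properties in Lemma \ref{l:anchors}. The results above apply to $H[M]$ with the same $\gamma$, $\ell$ and $C_1$, and with $MD$ in place of $D$.

By uniqueness, the minimizer in (\ref{e:Phi}) for $H[M]$ is constant on the copies of each vertex. Thus both minima may be taken over $x\in(0,1/\gamma]^W$. A set $B\subset W$ has $M^{|B|}$ lifts containing one copy of each of its vertices, and each lift has weight $M^{1-|B|}w_\ell(B)$. These lifts and the logarithmic terms contribute exactly $M$ times the objective for $H$. Every other set contains two copies of some vertex. By Lemma \ref{l:spread}, such sets contribute at most $NM^2\cdot\gamma^{-\ell}C_1/(MD)$. For large $D$, therefore,
\[
0\le\Phi(H[M],Z[M])-M\Phi(H,Z)\le\gamma MN .
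\]
Apply Proposition \ref{p:local} to both graphs and subtract. Uniformly in $M$,
\[
\frac{\log a(H[M])}M-N\log M=\log a(H)+O\big(N\gamma\log(1/\gamma)\big).
\]
Let $M\to\infty$, use Lemma \ref{l:blowup}, and choose $\gamma$ small in terms of $\epsilon$. \qed

\section{Counting concordant systems by nearest neighbor chains}\label{s:count}

\subsection{Arrangements}
Orient the edges of $G$, so that $x$ has $i_x$ incoming and $o_x$ outgoing arcs. At each $x$, distribute the outgoing arcs among $i_x+1$ ordered lists, possibly empty: one list for each incoming arc, and a \textit{root list}. Call the result an \textbf{arrangement}. An arc is the \textbf{parent} of the arcs in its list. The lists at $x$ amount to a sequence of $o_x$ arcs and $i_x$ identical separators, so each orientation carries $\prod_xr_x!/i_x!$ arrangements.

\subsection{The chain algorithm}
Given a concordant system, keep a stack of vertices, starting with a single root. Let $x$ be the top vertex, and $xy$ its first undeleted edge under $\prec_x$.
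\begin{enumerate}
\item[(P1)] If $y$ lies directly below $x$ on the stack, delete $xy$ and pop $x$.
\item[(P2)] Otherwise push $y$, and orient the edge as $x\to y$.
\end{enumerate}

\begin{lem}\label{l:upper}
$\displaystyle c(G)\le\sum_{\text{orientations}}\;\prod_x\frac{r_x!}{i_x!}\le b(G)$.
\end{lem}

\begin{proof}
Use each vertex in turn as the root, until it has no undeleted edges. The edges along the stack decrease in any linear order inducing the system. So every edge is pushed once and deleted once. The arcs pushed from a given stack entry form a list, which we assign to the arc that created the entry, or to the root. This gives an arrangement, from which the order of deletions can be read. A deleted edge is the first remaining edge at both its ends, so that order determines the system. For the second inequality, $\prod_xi_x!\ge\prod_x(i_x/e)^{i_x}\ge(q/en)^q$ by convexity.
\end{proof}

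For the converse, call a sequence of rooted plane trees, with nodes labelled by $S$, a \textbf{valid forest} for a graph $G'$ if the labelling maps the tree edges bijectively to the edges of $G'$, and no label repeats along a path from a root to a leaf.

\begin{lem}\label{l:valid}
There are at most $c(G')$ valid forests with a given sequence of root labels and root degrees.
\end{lem}

\begin{proof}
List the edges tree by tree in post-order, so that each edge comes directly after the edges below it. This induces a concordant system. Run the chain algorithm on it from the given roots, returning to each root as many times as its given degree. Suppose the algorithm has retraced the forest up to a node labelled $x$. No descendant has label $x$. So the first remaining edge at $x$ leads to the next child, if there is one, and otherwise, for a non-root node, to the parent. By induction the algorithm recovers the forest.
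\end{proof}

\subsection{Repairing a random arrangement}
Assume now that all degrees are at least $n-1-\Delta$, with $\Delta\le n/3$, and that $n$ is large. Call an orientation \textbf{balanced} if $|i_x-r_x/2|\le\sqrt{n\log n}$ for all $x$. In that case $i_x\ge n/4$.

A \textbf{chain} is a sequence of arcs $e_0,\dots,e_{k-1}$, each followed by its parent. Its vertices are the head $y_0$ of $e_0$, and the tails $y_1,\dots,y_k$ of its arcs.

\begin{lem}\label{l:repair}
For each balanced orientation, at least half of the arrangements have a set $X$ of $O(n^{4/3})$ arcs which meets every chain with a repeated vertex.
\end{lem}

\begin{proof}
Choose the arrangement uniformly, and put $h:=\lceil n^{1/3}\rceil$.

\noindent\textbf{Short chains:} Let $X_1$ consist of the arcs $e_0$ which start a chain with $k<3h$, with $y_0,\dots,y_{k-1}$ distinct, and with $y_k=y_0$. While the vertices of a chain are distinct, each new parent is decided at a fresh vertex $x$, uniformly among $i_x+1$ lists. So each step returns to $y_0$ with probability at most $4/n$. Thus $\E|X_1|=O(qh/n)$.

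\noindent\textbf{Long chains:} Call an arc \textit{tall} if it ends a chain of $h+1$ distinct arcs. Reveal the first $h$ generations of descendants of a given arc, one list entry at a time, stopping if $h^2$ arcs have been found. Ignore the given arc should it reappear. The lists at a vertex are exchangeable. So the list being read at $x$ continues with conditional probability at most
\[
\frac{o_x}{r_x-2h^2-2}\le\frac12+O(1/h).
\]
The exploration is therefore dominated by a branching process with geometric offspring of mean $\lambda=1+O(1/h)$, where we may take $\lambda\ge1$. That process survives $h$ generations with probability $1/\sum_{j=0}^h\lambda^{-j}=O(1/h)$. Its first $h$ generations have expected size $O(h)$, so they reach size $h^2$ with probability $O(1/h)$. Hence the expected number of tall arcs is $O(q/h)$.

Take a maximal family of disjoint chains, each made of $h$ distinct tall arcs, and let $X_2$ consist of their last arcs. Then $\E|X_2|=O(q/h^2)$. In any chain of $3h$ distinct arcs, the middle $h$ arcs are tall, so they meet a member of the family. Parents are unique, so the chain follows that member to its last arc, and meets $X_2$.

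\noindent\textbf{Conclusion:} In a chain with a repeated vertex, take a shortest segment between equal vertices. Its arcs are distinct. It meets $X_2$ if it has at least $3h$ arcs, and $X_1$ otherwise. Put $X:=X_1\cup X_2$ and use Markov's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{t:count}}
The upper bound is Lemma \ref{l:upper}. By Hoeffding's inequality, at least half of all orientations are balanced. For these, with $\bar\imath:=q/n$,
\[
\sum_xi_x\log(i_x/\bar\imath)\le\sum_x(i_x-\bar\imath)^2/\bar\imath=O(n\log n+\Delta^2).
\]
By Stirling's formula, Lemma \ref{l:repair} therefore covers at least $b(G)\exp(-O(n\log n+\Delta^2))$ arrangements.

In each of them, remove the arcs of $X$ from the lists containing them. Start a tree from each of the $n$ root lists, and from the list of each arc of $X$, in a fixed order. No remaining chain repeats a vertex, so we obtain a valid forest for $G-X$.

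The arrangement is determined by this forest, the oriented set $X$, and the former list and position of each arc of $X$. For these data on $X$, and for the root degrees, there are $n^{O(n+|X|)}$ choices. By Lemma \ref{l:valid} there are then at most $c(G-X)\le c(G)$ forests. This proves the lower bound. Finally, Stirling's formula gives $b(\cK_n)=(4n/e)^{\binom n2}\exp O(n\log n)$. \qed

\section{Proving that typical completions behave like strangers}\label{s:typical}

\subsection{Parameters and strategy}
Let $G:=(S,\cR)$, with $q$ edges and degrees $r_x=n-1-d_x$. In this section $\p$ refers to a uniformly random concordant system on $G$. Put
\[
\theta:=n^{-\epsilon/4},\qquad\delta:=\theta^{1/3},\qquad J:=\lfloor q/(\theta^2nK)\rfloor .
\]
Let $M$ denote either $\lfloor q/J\rfloor$ or $\lceil q/J\rceil$, and let $\rho:=M/n$. The hypotheses imply $K\le\Delta\le n^{1-\epsilon}$ and $\epsilon\le1/3$. So for large $n$,
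\begin{equation}\label{e:params}
M\sim\theta^2nK,\qquad n^{4/3}\log n+\Delta^2\le\theta M,\qquad\Delta\le\theta n,\qquad1\le\rho\le\theta^2n .
\end{equation}

An \textbf{interval} of a concordant system is a set of edges which are consecutive in some linear order inducing it. We show that all intervals of size $M$ resemble uniform random samples from $\cR$. We then recover conflict focus sizes from these samples.

\subsection{Intervals are representative samples}
Let $F\subset\cR$ have $M$ edges and degrees $f_x$. A system with interval $F$ is determined by its restrictions to $F$ and to $G-F$, and by one insertion point at each vertex. So $F$ is an interval with probability at most $n^nc(F)c(G-F)/c(G)$. Write $(r)_f:=r!/(r-f)!$. The derivative of $s\log(s/en)$ is $\log(s/n)$, and $q\le n^2/2$, so
\[
\frac{b(G-F)}{b(G)}\le\Big(\frac n4\Big)^M\prod_x\frac1{(r_x)_{f_x}} .
\]
Theorem \ref{t:count}, Lemma \ref{l:upper} and (\ref{e:params}) now give
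\begin{equation}\label{e:interval}
\p[F\text{ is an interval}]\le e^{O(\theta M)}\Big(\frac n4\Big)^M\sum_{\text{orientations of }F}\;\prod_x\frac{f_x!}{i_x!\,(r_x)_{f_x}} .
\end{equation}
Measure the irregularity of $F$ by $\chi(F):=\sum_x(\sqrt{f_x}-\sqrt{2\rho})^2$. The function $\psi(s):=s\log s-s+1$ satisfies
\begin{equation}\label{e:psi}
(\sqrt s-1)^2\le\psi(s)\le O(\log n)\,(\sqrt s-1)^2,\qquad0\le s\le n .
\end{equation}

\begin{lem}\label{l:regular}
With probability at least $1-e^{-\theta M}$, every interval $F$ of size $M$ has $\chi(F)\le\theta M\log n$.
\end{lem}

\begin{proof}
Sum (\ref{e:interval}) over $F$, grouping oriented sets by their out-degrees $o_x$ and in-degrees $i_x$. There are at most $n^{2n}$ groups. The size of a group is at most each of
\[
\frac{M!}{\prod_xo_x!\,i_x!}\le n^M\prod_x\frac{e^{-\rho\psi(i_x/\rho)}}{o_x!}
\qquad\text{and}\qquad\prod_x\binom{r_x}{o_x}.
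\]
Use the geometric mean of these two bounds. The group then contributes at most $e^{O(\theta M)}\prod_x\omega_x$, where, dropping subscripts,
\[
\omega=2^{-f}\binom fi\,e^{-\rho\psi(i/\rho)/2}\Big(\frac{n^f}{(r)_f}\cdot\frac{n^i}{(r-o)_i}\Big)^{1/2}.
\]
We claim that
\begin{equation}\label{e:omega}
\omega\le\exp\Big(-\tfrac1{10}\big(\sqrt f-\sqrt{2\rho}\big)^2+O(\theta f)\Big).
\end{equation}

\noindent\textbf{Case $f\le\theta n$:} The last factor of $\omega$ is $e^{O(\theta f)}$. Hoeffding's inequality gives $2^{-f}\binom fi\le\exp(-\frac12(\sqrt f-\sqrt{2i})^2)$. By (\ref{e:psi}), $\frac12\rho\psi(i/\rho)\ge\frac14(\sqrt{2i}-\sqrt{2\rho})^2$. Combine these using $s^2/2+t^2/4\ge(s+t)^2/6$.

\noindent\textbf{Case $f>\theta n$:} We have $(r)_f\ge(r/e)^f$ and $\binom fi\le(ef/i)^i$. Since $r-f+j\ge rj/f$ for $j\le f$, also $(r-o)_i\ge(ri/ef)^i$. Hence
\[
\omega\le(\sqrt e/2)^f\,(ef/i)^{3i/2}\,e^{-\rho\psi(i/\rho)/2}\,e^{O(\theta f)} .
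\]
If $i\le f/100$, the first two factors have product at most $e^{-f/10}$. If $i>f/100$, their product is at most $e^{2f}$, while $\rho\psi(i/\rho)\ge i\log(i/e\rho)\ge5f$, because $i/\rho\ge1/(100\theta)\to\infty$. As $f\ge(\sqrt f-\sqrt{2\rho})^2$ here, (\ref{e:omega}) follows.

So the probability of an interval with $\chi(F)>\theta M\log n$ is at most $\exp(O(\theta M)-\frac1{10}\theta M\log n)$.
\end{proof}

\begin{prop}\label{p:sample}
Let $\mathcal G$ be a fixed family of at most $e^{\theta M}$ functions $g:\cR\to[-1,1]$. With probability at least $1-2e^{-\theta M}$, every interval $F$ of size $M$ satisfies
\begin{equation}\label{e:sample}
\Big|\sum_{xy\in F}g(xy)-\frac1J\sum_{xy\in\cR}g(xy)\Big|\le2\delta M\qquad\text{for all }g\in\mathcal G .
\end{equation}
\end{prop}

\begin{proof}
Suppose $\chi(F)\le\theta M\log n$. In (\ref{e:interval}), the sum of $\prod_x1/i_x!$ over orientations is at most $(2en/M)^M$. By Stirling's formula and (\ref{e:psi}),
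\[
\prod_xf_x!\le(2\rho/e)^{2M}\exp O(\theta M\log^2n).
\]
The vertices with $f_x>\theta n$ have total degree at most $2\chi(F)$. Hence $\prod_x(r_x)_{f_x}\ge n^{2M}\exp(-O(\theta M\log n))$. Multiplying,
\[
\p[F\text{ is an interval}]\le\Big(\frac{2M}{en^2}\Big)^Me^{O(\theta M\log^2n)}\le\binom qM^{-1}e^{O(\theta M\log^2n)} .
\]
By Hoeffding's inequality for sampling without replacement \cite{hoe}, a given $g$ violates (\ref{e:sample}) for at most a fraction $2e^{-\delta^2M/2}$ of all $M$-subsets. Since $\delta^2=\theta^{2/3}\gg\theta\log^2n$, a union bound and Lemma \ref{l:regular} finish the proof.
\end{proof}

\subsection{Test functions}
Conflict foci depend on the random system, whereas $\mathcal G$ must be fixed in advance. The next lemma bridges this gap.

\begin{lem}\label{l:sketch}
There is a family $\mathcal U$ of $\exp O(\delta^{-2}n\log^2n)$ functions on pairs with the following property. For all non-empty sets $A_x\subset S$ $(x\in S)$, some $\hat u\in\mathcal U$ satisfies $\hat u(xy)=(1\pm\delta)|A_x\cup A_y|$ for every pair $xy$.
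\end{lem}

\begin{proof}
Under a random ordering of $S$, the sets $A_x$ and $A_y$ have the same first element with probability $\alpha=|A_x\cap A_y|/|A_x\cup A_y|$. Moreover $|A_x\cup A_y|=(|A_x|+|A_y|)/(1+\alpha)$. By Hoeffding's inequality, some $k=\lceil2\delta^{-2}\log n\rceil$ orderings estimate every $\alpha$ within $\delta$. The resulting $\hat u$ depends only on the size and the $k$ first elements of each $A_x$, for which there are at most $n^{(k+1)n}$ possibilities.
\end{proof}

For $0\le j\le J$ put $u^j_{x,y}:=u_{x,y}(j/J)$ and $s_j:=\max\{K,nj/J\}$. Since $n/J=O(\theta^2K)$,
\begin{equation}\label{e:grid}
u^j_{x,y}\ge s_j,\qquad u^{j-1}_{x,y}=(1+O(\theta^2))\,u^j_{x,y},\qquad\sum_{j=1}^J\frac M{s_j}=O(n\log n).
\end{equation}
Let $\mathcal G$ consist of the following functions of $xy\in\cR$.
\begin{enumerate}
\item[(T1)] $\frac12(1_A(x)1_B(y)+1_A(y)1_B(x))$, for $A,B\subset S$.
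\item[(T2)] The indicator of $|\hat u(xy)/u^j_{x,y}-1|>2\sqrt\delta$, for $\hat u\in\mathcal U$ and $j\le J$.
\item[(T3)] $\frac12(\sigma_x+\sigma_y)s_j/u^j_{x,y}$, for $\sigma\in\{-1,1\}^S$ and $j\le J$.
\item[(T4)] $\frac12|\cP_x\cap\cP_y|(1/d_x+1/d_y)$.
\end{enumerate}
By (\ref{e:params}), $|\mathcal G|\le e^{\theta M}$. So, outside an event of probability at most $e^{-n}$, the bound (\ref{e:sample}) holds for both values of $M$. From now on fix a system for which it holds. Cut a linear order inducing it into consecutive intervals $F_1,\dots,F_J$ of these sizes.

\subsection{Sizes of conflict foci}
Let $N^j_x$ be the set of neighbors of $x$ in $F_1\cup\dots\cup F_j$, and write $t:=j/J$. Sum (\ref{e:sample}) for (T1) over the first $j$ intervals. This gives $\sum_{y\in B}|N^j_y\cap A|=t|A||B|+O(\delta tn^2)$. Choosing $B$ according to the sign of the summand below, we obtain
\begin{equation}\label{e:cut}
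\sum_{y\in S}\big||N^j_y\cap A|-t|A|\big|=O(\delta tn^2)\qquad\text{for all }A\subset S .
\end{equation}

\begin{lem}\label{l:foci}
For each $j\ge1$, all but $O(\sqrt\delta M)$ pairs $xy\in F_j$ have $|U_{x,y}|=(1+O(\sqrt\delta))\,u^j_{x,y}$.
\end{lem}

\begin{proof}
Put $A^j_x:=\{x\}\cup\cP_x\cup N^j_x$. For $xy\in\cR$, the difference between $|A^j_x\cup A^j_y|$ and $u^j_{x,y}$ is at most
\[
\big||N^j_x|-tn\big|+\big||N^j_y|-tn\big|+\big||N^j_x\cap N^j_y|-t^2n\big|+|N^j_x\cap\cP_y|+|N^j_y\cap\cP_x|+2+2tm_{x,y}
\]
in absolute value. Each term has average $O(\delta tn)$ over $\cR$. For the first three, use (\ref{e:cut}) with $A=S$ and $A=N^j_x$. For the next two, $\sum_{x,y}|N^j_x\cap\cP_y|=\sum_z|N^j_z|d_z=O(tn^2\Delta)$. The last two are covered by (\ref{e:params}).

Since $u^j_{x,y}\ge tn$, Markov's inequality shows that $|A^j_x\cup A^j_y|=(1\pm\sqrt\delta)u^j_{x,y}$ for all but $O(\sqrt\delta q)$ pairs of $\cR$. Take $\hat u$ from Lemma \ref{l:sketch} for the sets $A^j_x$. The corresponding function (T2) has sum $O(\sqrt\delta q)$ over $\cR$, and hence sum $O(\sqrt\delta M)$ over each $F_i$. So $|A^j_x\cup A^j_y|=(1+O(\sqrt\delta))u^j_{x,y}$ for all but $O(\sqrt\delta M)$ pairs in each $F_i$. For $j=0$ there is exact equality.

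For $xy\in F_j$ we have $A^{j-1}_x\cup A^{j-1}_y\subset U_{x,y}\subset A^j_x\cup A^j_y$. Now use (\ref{e:grid}).
\end{proof}

\subsection{Proof of Theorem \ref{t:typical}}
Say that $x$ \textit{lags} if $|N^j_x|<nj/(2J)$ for some $j\le J$ which is a power of two. By (\ref{e:cut}), only $O(\delta n\log n)$ vertices lag. By (\ref{e:harmonic}), they contribute $O(\delta\log^2n)/n$ to the average in the theorem. If $x$ does not lag and $xy\in F_j$, then
\begin{equation}\label{e:lag}
|U_{x,y}|\ge\max\{K,|N^{j-1}_x|\}\ge s_j/4 .
\end{equation}
Write $\sum'$ for a sum over vertices which do not lag. For $v\in\{x\}\cup\cP_x$, the terms of $C_{x,v}$ with $y\in\cP_x$ are the same in all completions. So only terms with $y\in\cR_x$ need attention.

\medskip\noindent\textbf{Diagonal entries:} By Lemma \ref{l:foci}, (\ref{e:grid}) and (\ref{e:lag}),
\[
\sideset{}{'}\sum_x\sum_{j=1}^J\;\sum_{y:\,xy\in F_j}\Big|\frac1{|U_{x,y}|}-\frac1{u^j_{x,y}}\Big|=\sum_{j=1}^JO\Big(\frac{\sqrt\delta M}{s_j}\Big)=O(\sqrt\delta\,n\log n).
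\]
For each $j$, a suitable choice of signs in (T3) gives
\[
\sum_x\Big|\sum_{y:\,xy\in F_j}\frac1{u^j_{x,y}}-\frac1J\sum_{y\in\cR_x}\frac1{u^j_{x,y}}\Big|\le\frac{4\delta M}{s_j}.
\]
By (\ref{e:phi}) and (\ref{e:grid}), $J^{-1}\sum_{j=1}^J1/u^j_{x,y}$ is within a factor $1+O(\delta)$ of the mean of $1/|U_{x,y}|$ under stranger randomization. Together with (\ref{e:harmonic}), these estimates give
\[
(n-1)\sideset{}{'}\sum_x|C_{x,x}-\bar C_{x,x}|=O(\sqrt\delta\,n\log n).
\]

\noindent\textbf{Promoted entries:} Let $v\in\cP_x$. A term with $y\in\cR_x$ can occur in $C_{x,x}$ but not in $C_{x,v}$ only if $y\in\cP_v$. Averaged over $v\in\cP_x$, and multiplied by $n-1$, the missing terms total at most
\[
E_x:=\sum_{y\in\cR_x}\frac{|\cP_x\cap\cP_y|}{d_x\,|U_{x,y}|}.
\]
Note that $\sum_y|\cP_x\cap\cP_y|/d_x\le\Delta\le\delta n$. So by (\ref{e:phi}), $E_x$ has mean $O(\delta\log n)$ under stranger randomization. For the same reason, (T4) has sum $O(\delta M)$ over each $F_j$. By (\ref{e:lag}) and (\ref{e:grid}), our fixed system then has $\sum'_xE_x=O(\delta n\log n)$.

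\medskip
The average in the theorem is therefore $O(\sqrt\delta\log^2n)/n$. Since $\sqrt\delta=n^{-\epsilon/24}$, the proof is complete. \qed

\section{Conclusions and future work}

At large minimum degree, Shearer's threshold determines the number of acyclic orientations up to a factor $e^{o(N)}$. For ranking systems, a sharper count shows that the independent lengths of \cite{bddp} predict the cohesion values of almost every completion, in the range of Theorem \ref{t:typical}. Three questions are left open.
\begin{enumerate}
\item Our proof of Theorem \ref{t:general} gives no useful rate. Does $\log a(H)\ge\Lambda(H)-N$ hold for every graph, with no error term?
\item Inserting the second term of the largest Hermite zero into $\Lambda(H)-N$ suggests
\[
\log c(\cK_n)=\binom n2\log\frac{4n}e-\Big(\frac{|a_1|}2+o(1)\Big)n^{4/3},
\]
where $a_1\approx-2.338$ is the first zero of the Airy function. This is only a conjecture. It would make the error in Theorem \ref{t:count} sharp up to the logarithm.
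\item Does Theorem \ref{t:typical} extend to $K$ below $n^{1/3}$? That would need control of intervals shorter than the error term in Theorem \ref{t:count}.
\end{enumerate}

\appendix

\section{Counting partitions into small blocks}

For non-negative weights $\mu$ on the non-empty subsets of a finite set $W$, write $\|\mu\|:=\sum_B\mu(B)$. For a family $\cM$ of subsets, write $\mu^\cM:=\prod_{B\in\cM}\mu(B)$. As before, $Q(\mu)$ is the sum of $\mu^\cM$ over partitions $\cM$ of $W$.

\begin{lem}[PARTITION COUNT]\label{l:partitions}
For all $\ell$ and all $\alpha,\epsilon\in(0,1)$ there is $\kappa>0$ with the following property. Suppose $\mu$ vanishes on sets of size above $\ell$, and for all distinct $u,v\in W$,
\[
\sum_{B\ni v}\mu(B)=1,\qquad\mu(\{v\})\ge\alpha,\qquad\sum_{B\ni u,v}\mu(B)\le\kappa .
\]
Then $\big|\log Q(\mu)-\|\mu\|+|W|\big|\le\epsilon|W|$.
\end{lem}

\begin{proof}
It suffices to treat a sequence of instances with $\kappa\to0$. Fix $\zeta\in(0,1)$. During times $t\in[0,1]$, select each block $B$ at rate
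\[
\lambda_B(t):=\mu(B)\max\{1-t,\zeta\}^{-|B|},
\]
as long as it is disjoint from the blocks already selected. Let $A(t)$ be the total rate of the available blocks. Up to a time $T$, selecting exactly the family $\cM$, at times $(t_B)$, has density
\[
f=\prod_{B\in\cM}\lambda_B(t_B)\cdot\exp\Big(-\int_0^TA(t)\,dt\Big).
\]

\noindent\textbf{Upper bound:} Take $T=1$ and fix a partition $\cM$. The probability of selecting $\cM$ is the mean of $f$ over independent uniform times $t_B$. For such times, a block meeting $k$ members of $\cM$ is available at time $t$ with probability $(1-t)^k$. The blocks $B$ with $k<|B|$ contain two points of one member, so they have total weight at most $\ell\kappa|W|$. Hence $\E A(t)\le\|\mu\|+\zeta^{-\ell}\ell\kappa|W|$. Also $\int_0^1-\log\max\{1-t,\zeta\}\,dt=1-\zeta$. By Jensen's inequality, $\cM$ is selected with probability at least
\[
\mu^\cM\exp\big((1-\zeta)|W|-\|\mu\|-\zeta^{-\ell}\ell\kappa|W|\big).
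\]
Summing over $\cM$ gives $\log Q(\mu)\le\|\mu\|-|W|+(\zeta+o(1))|W|$.

\medskip\noindent\textbf{Survival probabilities:} Now run the process itself up to $T=1-\zeta$. Let $\rho_t(U)$ be the probability that no point of $U$ is covered by time $t$. Then
\[
\frac{d}{dt}\rho_t(U)=-\sum_{B\cap U\ne\emptyset}\lambda_B(t)\rho_t(U\cup B).
\]
Put $e_j(t):=\max_{|U|\le j}|\rho_t(U)-(1-t)^{|U|}|\le1$, and let $|U|\le j$. The blocks meeting $U$ more than once have total weight at most $j^2\kappa$. Those meeting it exactly once have total weight between $|U|-j^2\kappa$ and $|U|$, and satisfy $\lambda_B(t)(1-t)^{|U\cup B|}=\mu(B)(1-t)^{|U|-1}$. So for $s\le t\le T$,
\[
e_j(t)\le e_j(s)+j\zeta^{-\ell}\int_s^te_{j+\ell}(t')\,dt'+2j^2\kappa\zeta^{-\ell}.
\]
Let $\bar e_j$ be the upper limit of $e_j$ along the sequence. If all $\bar e_j(s)$ vanish, then Fatou's lemma and $r$ iterations give
\[
\bar e_j(t)\le\frac{(\zeta^{-\ell}(t-s))^r}{r!}\prod_{i=0}^{r-1}(j+i\ell).
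\]
This tends to zero as $r\to\infty$ when $t-s<\zeta^\ell/\ell$. Starting from $s=0$, finitely many such steps show that $e_j(t)\to0$ for all $j$ and all $t\le T$.

\medskip\noindent\textbf{Lower bound:} Let $\cM$ be the family selected by time $T$, and $U$ the uncovered set. Put $Y:=(\zeta\alpha)^{|U|}\mu^\cM/f$. Completing each disjoint family by singletons shows that
\[
\E Y\le\sum_\cM\mu^\cM\prod_{v\in U}\zeta\mu(\{v\})\le(1+\zeta)^{|W|}Q(\mu).
\]
On the other hand, if $t_v$ is the time at which $v$ is covered,
\[
\log Y=|U|\log(\zeta\alpha)+\sum_{v\notin U}\log(1-t_v)+\int_0^TA(t)\,dt .
\]
Take expectations, using the survival probabilities and bounded convergence. The first term gives $(\zeta\log(\zeta\alpha)+o(1))|W|$. The second gives at least $-\sum_v\int_0^T\rho_t(\{v\})(1-t)^{-1}dt\ge-(1+o(1))|W|$. The third gives $(1-\zeta+o(1))\|\mu\|$, and $\|\mu\|\le|W|$. By Jensen's inequality,
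\[
\log Q(\mu)\ge\|\mu\|-|W|-\big(2\zeta+\zeta\log(1/\zeta\alpha)+o(1)\big)|W| .
\]
Choose $\zeta$ small in terms of $\alpha$ and $\epsilon$.
\end{proof}

\end{document}
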